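# Hierarchical Simulation Bounds Without Covering Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbas-Turki, Crépey, and Saadeddine (2023) bound the probability that a regression trained on hierarchically simulated data returns a parameter with a large excess risk. We give a short, self-contained proof of their theorem, under the same assumptions, with the same exponents and a smaller prefactor. If training fails at one parameter, then the centered empirical loss deviates on a whole shrunken copy of the parameter set. The theorem follows by taking the expectation of the volume on which this deviation occurs. No net, covering number, rate function, or reduction to a finite problem is needed.

**Keywords:** hierarchical simulation, sample average approximation, sub-Gaussian bounds, credit valuation adjustment (CVA).

**Mathematics Subject Classification:** 60E15, 65C05, 68Q32, 90C15, 91G40.

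## 1 Introduction

### 1.1 Financial Motivation

A bank that learns its CVA from simulated data has to reprice its portfolio along every market path $Y$. Drawing client defaults $X$ along such a path costs far less, and defaults are rare enough to account for much of the noise in the data. Abbas-Turki, Crépey, and Saadeddine (2023), hereafter ACS, therefore attach $N$ default scenarios to each of $M$ market paths.

Their main theorem (ACS, Theorem 2) justifies training on these dependent data. It shows that approximate minimizers of the empirical loss approximately minimize the true loss, outside an event whose probability is exponentially small in $M$. In the exponents, the contribution of the defaults to the variance is divided by $N$.

### 1.2 Contribution of the Paper

We prove this theorem using only Markov's inequality, Tonelli's theorem, the scaling of Lebesgue measure, and the convexity of the exponential.

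Let $Z$ be the centered empirical process, indexed by the convex parameter set $\Theta\subset\mathbb R^d$. A failure of the training produces a point $\theta$ at which $Z$ exceeds a level $\Delta$. By Lipschitz continuity, $Z$ then exceeds $\Delta/2$ on $(1-r)\theta+r\Theta$ for a suitable $r$. This set fills at least a fraction $r^d$ of $\Theta$. But the expected fraction of $\Theta$ on which $Z>\Delta/2$ is an average of tail probabilities at fixed parameters, and these are exponentially small.

### 1.3 Related Literature

The only earlier proof of the theorem that we know of is the original one. It adapts the analysis of sample average approximation in Shapiro, Dentcheva, and Ruszczyński (2014, Section 5.3): finite parameter sets are treated first, and the compact case is reduced to them by a net. Hu, Chen, and He (2020, Theorem 4.1) also use a net for a related two-level sampling problem, and they treat each block as one independent observation, as we do. For i.i.d. data, Zekhnini, Escande, and Iutzeler (2026) use chaining and present a single net as the more direct alternative. Section 3.3 compares our proof with the original one and with the shorter net proof that these ideas suggest.

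Our ingredients have classical sources. Bounding the maximum of a random function through the measure of the set where it is nearly attained goes back to Salem and Zygmund (1954); see also Kahane (1985, Chapter 6). Shrinking a convex set toward a distinguished point is the device used by Blum and Kalai (1999) for universal portfolios and by Hazan, Agarwal, and Kale (2007) in online optimization. PAC-Bayesian bounds with a uniform prior also replace nets by volume ratios, through a relative entropy inequality: see Alquier (2024, Example 4.7) for a loss with a deterministic Lipschitz constant on a ball. The tail estimates below are the usual ones of Chernoff and of Hoeffding (1963). Our contribution is to combine these ideas into a direct proof of the ACS bound, including its random Lipschitz constant and its explicit exponents.

### 1.4 Outline

Section 2 fixes the notation. Section 3 states the results and compares the proofs. Appendix A contains the proofs.

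## 2 Regression Setup

Let $(X,Y)$ be a pair of random vectors under a probability measure $\mathbb Q$ with expectation $\mathbb E$. The data consist of $M$ i.i.d. blocks $(Y^k,X^{k,1},\dots,X^{k,N})$. Each $Y^k$ has the law of $Y$. Given $Y^k=y$, the variables $X^{k,1},\dots,X^{k,N}$ are independent and have the law of $X$ given $Y=y$.

For a measurable function $f$ with $f(X,Y)$ integrable, set
$$
\hat f=\frac1{MN}\sum_{k=1}^M\sum_{l=1}^N f(X^{k,l},Y^k).
$$
When no confusion can arise, $f$ also stands for $f(X,Y)$. We call $f$ *$(c_1,c_2)$-sub-Gaussian*, where $c_1,c_2>0$, if for every $t\in\mathbb R$
$$
\mathbb E[e^{tf}\mid Y]\le e^{t\,\mathbb E[f\mid Y]+c_1^2t^2/2}\ \text{ a.s.},
\qquad
\mathbb E\big[e^{t\,\mathbb E[f\mid Y]}\big]\le e^{t\,\mathbb E[f]+c_2^2t^2/2}.
\tag{1}
$$

The loss $g(\theta,X,Y)$ is integrable for each $\theta$ in a non-empty set $\Theta\subset\mathbb R^d$. We write
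$$
G(\theta)=\mathbb E[g(\theta,X,Y)],\qquad
\hat G(\theta)=\frac1{MN}\sum_{k=1}^M\sum_{l=1}^N g(\theta,X^{k,l},Y^k),
$$
and $\Gamma_{\theta,\theta'}=g(\theta',\cdot,\cdot)-g(\theta,\cdot,\cdot)$. Fix tolerances $0<\delta<\epsilon$ and put $\Delta=\epsilon-\delta$. The approximate minimizers over a non-empty set $E\subset\Theta$ are
$$
S^\epsilon(E)=\{\theta\in E: G(\theta)\le\min_E G+\epsilon\},\qquad
\hat S^\delta(E)=\{\theta\in E:\hat G(\theta)\le\min_E\hat G+\delta\}.
$$
We omit $E$ when $E=\Theta$.

## 3 Statistical Convergence Analysis

### 3.1 Finite and Compact Parameter Sets

The theorems are numbered as in ACS. The first one is included for completeness and is not used to prove the second.

**Theorem 1.** *Let $E\subset\Theta$ be finite and non-empty, and let $\Gamma_{\theta,\theta'}$ be $(b_1,b_2)$-sub-Gaussian for all $\theta,\theta'\in E$. Then*
$$
\mathbb Q\big(\hat S^\delta(E)\not\subset S^\epsilon(E)\big)<|E|\exp\Big(\frac{-M\Delta^2}{2(b_1^2/N+b_2^2)}\Big).
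$$

***Proof.*** See Section A.1. ∎

**Theorem 2.** *Let $\Theta$ be compact and convex, with diameter $D$ for a norm $\|\cdot\|$. Suppose that:*

*(i) for some positive function $L$ with finite mean $\bar L=\mathbb E[L(X,Y)]$, almost surely,*
$$
|g(\theta,X,Y)-g(\theta',X,Y)|\le L(X,Y)\,\|\theta-\theta'\|\quad\text{for all }\theta,\theta'\in\Theta;
$$

*(ii) $|L-\mathbb E[L\mid Y]|\le\ell_1$ and $|\mathbb E[L\mid Y]-\bar L|\le\ell_2$ a.s., for some $\ell_1,\ell_2>0$;*

*(iii) $\Gamma_{\theta,\theta'}$ is $(b_1,b_2)$-sub-Gaussian for all $\theta,\theta'\in\Theta$.*

*Then*
$$
\mathbb Q(\hat S^\delta\not\subset S^\epsilon)\le\inf_{L'>\bar L}\bigg\{\Big(\frac{4L'D}{\Delta}+1\Big)^{d}\exp\Big(\frac{-M\Delta^2}{8(b_1^2/N+b_2^2)}\Big)+\exp\Big(\frac{-M(L'-\bar L)^2}{2(\ell_1^2/N+\ell_2^2)}\Big)\bigg\}.
\tag{2}
$$

***Proof.*** See Section A.2. ∎

The bound of ACS is (2) with the larger prefactor $(8L'D/\Delta+1)^d+1$, so it follows from (2). They also ask that $L$ have exponential moments, which is automatic under (ii).

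**Remark 1.** The null set in (i) is common to all pairs $\theta,\theta'$. This is how the hypothesis is used in ACS, and the theorem requires it. Indeed, take $\Theta=[0,1]$, $Y$ uniform on $[0,1]$, $g(\theta,x,y)=\theta-2\cdot\mathbf 1_{\{\theta=y\}}$, $M=1$ and $\epsilon<1$. For each fixed pair, the hypotheses hold with $L=1$ and arbitrarily small $b_i,\ell_i$. Yet the failure probability is $1-\epsilon$.

### 3.2 Choosing the Number of Market Paths

The sample size in Corollary 1 of ACS satisfies the condition below, so that result is recovered too.

**Corollary 1.** *In the setting of Theorem 2, let $\alpha,u\in(0,1)$ and $L'>\bar L$. Then $\mathbb Q(\hat S^\delta\subset S^\epsilon)\ge1-\alpha$ whenever*
$$
M\ge\max\Big\{\frac{8(b_1^2/N+b_2^2)}{\Delta^2}\log\frac{(4L'D/\Delta+1)^d}{u\alpha},\ \frac{2(\ell_1^2/N+\ell_2^2)}{(L'-\bar L)^2}\log\frac1{(1-u)\alpha}\Big\}.
$$

***Proof.*** The two terms in (2) are at most $u\alpha$ and $(1-u)\alpha$. ∎

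### 3.3 Conclusion

The proof differs from the original one in three places.

| Step | ACS | This paper |
|---|---|---|
| Tail at a fixed parameter | Recursive conditioning, strict convexity of a log-Laplace transform, and a lower bound on its Fenchel conjugate | Markov's inequality for the block averages |
| Approximate minimizers | An auxiliary finite problem with new tolerances, linked to the true problem by contradiction | The implication (3) |
| Uniformity in $\theta$ | A net, a cited covering number estimate, and Theorem 1 | The expectation of the inequality (5) |

The first two changes are standard, and they would also shorten a net proof. That proof would still have to construct a separated set, bound its size by packing disjoint balls, round the parameter to it, and take a union bound. The third change removes these steps. The only geometric fact left is that a homothety of ratio $r$ multiplies $m$-dimensional volume by $r^m$.

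## A Technical Proofs

Both theorems use one tail estimate.

**Lemma 1.** *If $f$ is $(c_1,c_2)$-sub-Gaussian and $v=c_1^2/N+c_2^2$, then $\mathbb Q(\hat f-\mathbb E[f]\ge a)\le e^{-Ma^2/(2v)}$ for all $a>0$.*

***Proof.*** The block averages $B_k=\frac1N\sum_l f(X^{k,l},Y^k)$ are independent, and their sum is $M\hat f$. Conditional independence within a block and (1) give
$$
\mathbb E[e^{tB_k}]=\mathbb E\big[\mathbb E[e^{tf/N}\mid Y]^N\big]\le e^{c_1^2t^2/(2N)}\,\mathbb E\big[e^{t\,\mathbb E[f\mid Y]}\big]\le e^{t\,\mathbb E[f]+vt^2/2}.
$$
For $t>0$, Markov's inequality applied to $e^{tM\hat f}$ bounds the probability by $e^{M(vt^2/2-ta)}$. Take $t=a/v$. ∎

Let $E$ be the finite set of Theorem 1, or the set $\Theta$ of Theorem 2. In the latter case, by (i), $G$ is $\bar L$-Lipschitz and, outside a null set that we discard, $\hat G$ is $\hat L$-Lipschitz. All minima are therefore attained. Fix a minimizer $\theta^\star$ of $G$ over $E$ and define
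$$
Z(\theta)=\big(G(\theta)-G(\theta^\star)\big)-\big(\hat G(\theta)-\hat G(\theta^\star)\big),\qquad\theta\in E.
$$
The first bracket exceeds $\epsilon$ outside $S^\epsilon(E)$, and the second is at most $\delta$ on $\hat S^\delta(E)$. Hence
$$
\theta\in\hat S^\delta(E)\setminus S^\epsilon(E)\ \Longrightarrow\ Z(\theta)>\Delta.
\tag{3}
$$
Moreover, $Z(\theta)=\hat f-\mathbb E[f]$ for $f=\Gamma_{\theta,\theta^\star}$. So Lemma 1 gives, for each fixed $\theta\in E$ and $a>0$,
$$
\mathbb Q(Z(\theta)>a)\le p(a):=\exp\Big(\frac{-Ma^2}{2(b_1^2/N+b_2^2)}\Big).
\tag{4}
$$

### A.1 Proof of Theorem 1

Since $Z(\theta^\star)=0$, it follows from (3) and (4) that the probability is at most $(|E|-1)\,p(\Delta)<|E|\,p(\Delta)$. ∎

### A.2 Proof of Theorem 2

Let $\mu$ be the uniform probability on $\Theta$, taken in its affine hull, of dimension $m\le d$ (a point mass if $m=0$). Fix $L'>\bar L$ and set
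$$
A=\{\hat S^\delta\not\subset S^\epsilon\}\cap\{\hat L\le L'\},\qquad r=\frac{\Delta}{4L'D+\Delta}\in(0,1].
$$

On $A$, the function $Z$ is $2L'$-Lipschitz, and $Z(\theta)>\Delta$ for some $\theta\in\Theta$ by (3). The set $(1-r)\theta+r\Theta$ lies in $\Theta$ by convexity and has $\mu$-measure $r^m\ge r^d$. Its points are within distance $rD$ of $\theta$, so $Z>\Delta-2L'rD\ge\Delta/2$ on it. Thus
$$
r^d\,\mathbf 1_A\le\mu\{\theta'\in\Theta: Z(\theta')>\Delta/2\}.
\tag{5}
$$
Taking expectations, Tonelli's theorem and (4) yield
$$
r^d\,\mathbb Q(A)\le\int_\Theta\mathbb Q\big(Z(\theta')>\Delta/2\big)\,\mu(d\theta')\le p(\Delta/2).
$$
So $\mathbb Q(A)$ is at most the first term in (2).

It remains to bound $\mathbb Q(\hat L>L')$. If $|W|\le\ell$, the convexity of the exponential and the inequality $\cosh x\le e^{x^2/2}$ give
$$
e^{tW}\le\cosh(t\ell)+\frac W\ell\sinh(t\ell)\le e^{\ell^2t^2/2}+\frac W\ell\sinh(t\ell).
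$$
By (ii), we may apply this to $W=L-\mathbb E[L\mid Y]$ and condition on $Y$, and then to $W=\mathbb E[L\mid Y]-\bar L$ and take expectations. The last term averages to zero both times, so $L$ is $(\ell_1,\ell_2)$-sub-Gaussian. By Lemma 1, $\mathbb Q(\hat L>L')$ is at most the second term in (2). Adding the two bounds and taking the infimum over $L'$ proves (2). ∎

The remaining remarks record the routine measurability checks and two variations that the proof does not need.

**Remark 2.** The process $Z$ is measurable in the sample and continuous in $\theta$, hence jointly measurable. The event $\{\hat S^\delta\not\subset S^\epsilon\}$ is the union of the events $\{\min_{K_j}\hat G\le\min_\Theta\hat G+\delta\}$ over the non-empty compact sets $K_j=\{G\ge G(\theta^\star)+\epsilon+1/j\}$, $j\ge1$. These minima are infima over countable dense subsets, so the event is measurable. The point $\theta$ does not appear in (5) and need not be chosen measurably.

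**Remark 3.** For $s\in(0,1)$, the choice $r=s\Delta/(2L'D+s\Delta)$ gives $Z>(1-s)\Delta$ on the shrunken copy. The first term in (2) can therefore be replaced by
$$
\Big(\frac{2L'D}{s\Delta}+1\Big)^d\,p\big((1-s)\Delta\big).
$$
With $s$ small and $L'$ large, the exponential rate in $M$ comes arbitrarily close to that of Theorem 1.

**Remark 4.** ACS assume that $\Theta$ is convex, but their net argument does not use this. The volume argument also works for any compact $\Theta$, with balls in place of shrunken copies. Let $\rho=\Delta/(8L')$. For $w\in\mathbb R^d$, let $\Theta_w=\{\theta\in\Theta:\|\theta-w\|<\rho\}$, and let $A_w$ be the event that $\hat L\le L'$ and $Z>\Delta$ somewhere on $\Theta_w$. This can be tested on a countable dense subset of $\Theta$, so $\mathbf 1_{A_w}$ is jointly measurable.

On $A_w$, we have $Z>\Delta-4L'\rho=\Delta/2$ at any fixed point of $\Theta_w$. Hence $\mathbb Q(A_w)\le p(\Delta/2)$. Also, $A_w$ is empty for $w$ outside a fixed ball of radius $D+\rho$. On $A$, the event $A_w$ occurs for all $w$ in some ball of radius $\rho$. Integrating in $w$ gives $\rho^d\,\mathbb Q(A)\le(D+\rho)^d\,p(\Delta/2)$. This proves (2) with the prefactor $(8L'D/\Delta+1)^d$, which is still below that of ACS.
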